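\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.6in,9.8in}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{eg}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{How Much Data Removes the Fairness-Accuracy Trade-Off?\\ Sharp Bounds on the Construct Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dutta et al.\ explain the trade-off between fairness and accuracy by group-dependent noise applied to an ideal construct space, and propose collecting more features to undo that noise. How much more informative than the observed data must such a space be? We determine the worst case, for $K$ labels and any number of groups. Suppose the best accuracies of the groups differ by at most $\delta$ on every task. Then additional data worth $O(\delta^{(K-1)/(2K-3)})$ in accuracy makes all groups exactly equally informative, so that every task has an exactly fair Bayes optimal classifier and no group loses accuracy. The exponent is optimal, and the constant depends only on $K$. Without new data, and with $K\ge3$, an arbitrarily small $\delta$ can force every fair classifier down to chance. In the language of statistical experiments, we find the sharp modulus with which a Le Cam ball has an upper bound in Blackwell's order. We also find the sharp exponent when data is measured by mutual information, and show that the construct space may need asymptotically twice the Chernoff information of the most separable group, but not more.
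\end{abstract}

\section{Introduction}

When features are less informative for some groups than for others, error rates can be equalized in two ways. One can \emph{level down}, by discarding information about the better measured groups \cite{hardt,mittelstadt}. Or one can \emph{level up}, by collecting more \cite{chen,noriega,garg}. This paper concerns the cost of the second route:
\begin{center}
\textit{How much information must be added before fairness costs no accuracy at all?}
\end{center}

The question comes from Dutta et al.\ \cite{dutta}. Following \cite{friedler}, they regard observed features as noisy images of a construct space in which there is no trade-off. They prove that a new feature increases a group's Chernoff information exactly when it carries conditional information about the label. This leaves open how much must be collected. Their discussion also identifies an assumption behind their candidate construct space: it is taken to be only as informative as the most separable observed group.

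These are the same issue, because the least data that removes the trade-off is the least informative construct space consistent with the observations. Two things make it hard to bound. With three or more labels, a least such space need not exist \cite{torgersen,lattice}. Moreover, groups defined by intersections of attributes are numerous, and each may be better measured in a different way. Combining their features one group at a time gives a bound proportional to their number.

This paper makes the following contributions.

\begin{itemize}
\item \textit{A construct space that serves all groups at once:} Suppose no group outperforms a reference dataset by more than $\delta$ on any task. We build (Theorem~\ref{thm:universal}) a single extension of the reference from which every such group's features can be generated exactly. It improves accuracy by $O(\delta^{\theta_K})$ at most, where
\[
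\theta_K=\frac{K-1}{2K-3}.
\]
The construction does not need to know the groups.

\item \textit{The sharp cost of levelling up:} For $m$ groups with disparity at most $\delta$, the worst-case cost is $\min\{m\delta,\delta^{\theta_K}\}$, up to constants depending only on $K$ (Theorem~\ref{thm:sharp}).

\item \textit{Information collected versus information discarded:} If levelling down costs every group at most $\varepsilon$ nats, levelling up costs at most $\varepsilon^{\min\{2/3,\theta_K\}}$ nats, up to logarithms. This exponent is also optimal (Theorem~\ref{thm:info}).

\item \textit{Separability of the construct space:} The assumption of \cite{dutta} can fail by a factor of two in Chernoff information, and asymptotically by no more (Theorem~\ref{thm:chernoff}).
\end{itemize}

\textbf{Related Work:} The comparison of experiments is due to Blackwell \cite{blackwell} and Le Cam \cite{lecam}. Blackwell's order is a lattice for two labels and is not one for three or more \cite{torgersen,lattice}. The smallest mutual information of a common refinement is the union information of partial information decomposition \cite{broja,kolchinsky}. Its counterpart for common degradations is known to be discontinuous \cite{kolchinsky,rauh}, and Example~\ref{eg:three} is an instance of this. Common refinements also arise in aggregating sources of unknown correlation \cite{oliveira} and for binary symmetric-output channels of a given capacity \cite{liu}. Optimal power laws are known for refining a \emph{single} channel to one with few outputs \cite{ordentlich}. For $K\ge3$, we know of no earlier bound on the cost of a common refinement that vanishes with the disparity uniformly in the number of experiments.

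Within fairness, Garg et al.\ \cite{garg} study refinements of binary predictors, and Wang et al.\ \cite{wang} use Blackwell's theorem to compute the trade-off on a fixed dataset. Two direct successors of \cite{dutta} find nearby ideal distributions in parametric families \cite{sharma} and estimate Chernoff information from data \cite{nichani}. The ideal distributions of \cite{dutta,sharma} are modifications of the given ones, and are not required to generate them. We impose that requirement, which is what makes an ideal dataset reachable by adding features.

\begin{rem}[Population Setting]
As in \cite{dutta}, distributions are known, and an additional feature may have any joint law with the label and the existing features. The results measure how informative new data must be. They do not assert that a particular survey or test supplies it.
\end{rem}

\section{Preliminaries}

\textbf{Setup:} The label $Y$ is uniform on $[K]=\{1,\dots,K\}$ in every group, with $K\ge2$. An \emph{experiment} $P=(P_1,\dots,P_K)$ lists the laws of a feature $X$ given each label, on any standard Borel space. A \emph{population} is a family $\cP=(P^z)_z$ with one experiment per group. It may be infinite.

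A \emph{task} consists of finitely many actions and a loss $\ell(a,y)\in[0,1]$. If $S_y=\Pr(Y=y\mid X)$ is the posterior, the Bayes risk is
\[
R_\ell(P)=\E\,\rho_\ell(S),\qquad \rho_\ell(s)=\min_a\sum_y\ell(a,y)s_y .
\]
On $\mathbb R_+^K$, the function $\rho_\ell$ is concave, homogeneous of degree one, and nondecreasing in each coordinate. Classifiers may be randomized and may use the group. A classifier is \emph{fair} if the law of its output given $Y$ is the same in all groups (equalized odds \cite{hardt}). A population has \emph{no trade-off} if, for every task, some fair classifier is Bayes optimal in every group.

We write $I(P)=I(X;Y)$, $\mathrm D$ for KL divergence, and $\odot$ for the coordinatewise product. The positive constants $c_K,C_K$ depend only on $K$ and may change between occurrences.

\textbf{Background on Comparison of Experiments:} Write $W\succeq P$ if $P$ is obtained by passing the feature of $W$ through a noisy mapping that does not depend on $Y$. Blackwell's theorem \cite{blackwell} states that $W\succeq P$ if and only if $R_\ell(W)\le R_\ell(P)$ for every task. The \emph{deficiency}
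\[
d(M,P)=\sup_\ell\,\big[R_\ell(M)-R_\ell(P)\big]
\]
is the most that $P$ gains over $M$ on any task. It satisfies the triangle inequality. By the Bayesian form of Le Cam's randomization criterion \cite{lecam,torgersen}, it equals the infimum of $\frac1K\sum_y\mathrm{TV}(\kappa M_y,P_y)$ over noisy mappings $\kappa$.

\begin{defn}
A \emph{construct space} for $\cP$ is an experiment $W$ with $W\succeq P^z$ for all $z$. A \emph{fair representation} is an experiment $U$ with $P^z\succeq U$ for all $z$.
\end{defn}

The mappings may depend on the group. Unlike \cite{dutta}, we do not let them depend on the label, since then every experiment would be a construct space.

\begin{lem}\label{lem:equiv}
If additional features remove the trade-off, then each enlarged experiment is a construct space for the original population. Conversely, every construct space arises in this way, up to equivalence.
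\end{lem}

\begin{proof}
A fair classifier has the same risk in all groups. If there is no trade-off, the enlarged experiments therefore have equal Bayes risks on every task. By Blackwell's theorem each dominates all the others, and hence all the original ones. Conversely, draw $X'$ from a construct space and $X$ from $X'$ by the group's mapping. Then $X'$ is sufficient for $Y$ in each group, and its Bayes classifier is fair.
\end{proof}

\textbf{Goals:} The \emph{disparity} of $\cP$ is $\sup_{z,z'}d(P^z,P^{z'})$, the largest gap in optimal accuracy between two groups on any task. The cost of levelling up is
\[
\Up(\cP)=\inf_W\sup_z d(P^z,W),
\]
where $W$ ranges over construct spaces. In terms of mutual information, the two routes cost
\[
\Up_I(\cP)=\inf_W\sup_z\,[I(W)-I(P^z)],\qquad
\Down_I(\cP)=\inf_U\sup_z\,[I(P^z)-I(U)],
\]
where $U$ ranges over fair representations. The difference $I(W)-I(P^z)$ is the quantity $I(X';Y\mid X,Z=z)$ in Theorem 3 of \cite{dutta}. We want the best bounds on $\Up$ given the disparity, and on $\Up_I$ given $\Down_I$.

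\section{Main Results}

\subsection{A Universal Construct Space: The Cost of Levelling Up}\label{sec:up}

Think of $M$ as the data of the best measured group. The first theorem says that if $M$ is nearly the best on every task, then a slight extension of it is an exact construct space.

\begin{thm}[Universal Construct Space]\label{thm:universal}
For every experiment $M$ and every $\delta\in(0,1)$ there is an experiment $W$ such that:
\begin{itemize}
\item $W\succeq P$ for \emph{every} experiment $P$ with $d(M,P)\le\delta$;
\item $d(M,W)\le C_K\,\delta^{\theta_K}$, where $\theta_K=(K-1)/(2K-3)$.
\end{itemize}
\end{thm}

For $K\ge3$, the extension is an \emph{audit} of $M$. After seeing $X$, an audit picks a random set $T$ of labels, independently of $Y$ given $X$. It learns $Y$ if $Y\in T$, and otherwise learns only that $Y\notin T$. Its \emph{hit probability} is $\Pr(Y\in T)$. This bounds $d(M,W)$, because one can imitate the audit by always answering ``$Y\notin T$.''

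The proof, in Appendix A, goes as follows. The advantage of any $P$ over $M$ can be bounded by deleting a small amount of mass from the posteriors of $M$. Different groups delete in different places, and auditing all those places would be too expensive. However, concavity forces the gain from a deletion to be comparable at nearby posteriors, up to terms that involve only more likely labels. It therefore suffices to audit a fixed quota in each cell of a suitable partition. Counting the cells gives the exponent, and the next result shows that it cannot be improved.

\begin{thm}[Sharp Cost of Levelling Up]\label{thm:sharp}
Let $2\le m\le\infty$ and $\delta\in(0,1)$. Over populations with at most $m$ groups and disparity at most $\delta$,
\[
c_K\min\{m\delta,\delta^{\theta_K}\}\ \le\ \sup_{\cP}\Up(\cP)\ \le\ C_K\min\{m\delta,\delta^{\theta_K}\}.
\]
\end{thm}

The proof is in Appendix B. For $K\ge3$ the cost grows linearly with the number of groups until there are about $\delta^{-(K-2)/(2K-3)}$ of them, and then stops growing. The exponents for $K=2,3,4,5$ are $1,\frac23,\frac35,\frac47$, and they decrease to $\frac12$.

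\begin{rem}[Noise as the Explanation]
Disparity never exceeds $\Up(\cP)$. Theorem~\ref{thm:sharp} gives the converse: disparity is small if and only if all groups are slightly noisy versions of one construct space. This is a quantitative form of the explanation proposed in \cite{dutta}. The corresponding statement for fair representations is false (Example~\ref{eg:three}).
\end{rem}

Theorem~\ref{thm:universal} also applies when the groups are far apart, because it makes any approximate construct space exact. Taking $M=\widehat W$ gives the following.

\begin{coro}[Robustness to Mismatch]
Let $\widehat W$ be a construct space for estimates $\widehat P^z$ with $d(\widehat P^z,P^z)\le\delta$ for all $z$. Then the true population has a construct space $W$, depending only on $\widehat W$ and $\delta$, with $d(\widehat W,W)\le C_K\delta^{\theta_K}$.
\end{coro}

\subsection{Active Data Collection: Information Collected Versus Information Discarded}\label{sec:info}

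The quantity $\Down_I$ is the price of fairness under logarithmic loss, for the group that pays most. It concerns a single loss, yet it bounds the data needed to remove the trade-off on every task.

\begin{thm}[Exchange Law]\label{thm:info}
Let $\vartheta=\min\{2/3,\theta_K\}$ and $0<\varepsilon\le c_K$. Over populations with $\Down_I(\cP)\le\varepsilon$,
\[
\frac{c_K\,\varepsilon^{\vartheta}}{\log^2(1/\varepsilon)}\ \le\ \sup_{\cP}\Up_I(\cP)\ \le\ C_K\,\varepsilon^{\vartheta}\log^2(1/\varepsilon).
\]
\end{thm}

The proof is in Appendix C. It adds one weakly informative bit and one audit to a fair representation $U$. The law of this new data depends only on $U$ and $Y$, so the same collection rule is used for everyone. The enlarged representation is still fair. On every task and in every group, it is at least as accurate as the unconstrained Bayes classifier on the original features.

\subsection{Separability of the Construct Space: A Factor of Two}\label{sec:chernoff}

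The separability used in \cite{dutta} is the Chernoff information $\mathrm C(P_1,P_2)=-\inf_{0<u<1}\log\int P_1^{1-u}P_2^{u}$.

\begin{thm}[Separability]\label{thm:chernoff}
Every population has a construct space $W$ such that, for all $y\ne y'$,
\[
\mathrm C(W_y,W_{y'})\le 2\sup_z\mathrm C(P^z_y,P^z_{y'})+\log(2K-2).
\]
For $K=2$ and every $c\ge1$, there is a population in which all groups have separability at most $c+\log2$, while every construct space has separability at least $2c-\log(2c+2)$.
\end{thm}

The proof is in Appendix D. Observed data can thus certify a construct space much more separable than any observed group.

\section{Numerical Example}

\begin{eg}\label{eg:three}
Let $K=3$ and let $X$ be binary. The probabilities of $X=1$ under the three labels are $p=(0,\frac12,1)$ in one group and $q=(0,\frac12+\delta,1)$ in the other, where $0<\delta<\frac12$.
\end{eg}

\textbf{Levelling Down:} Both groups have optimal classification accuracy $2/3$. For a fair classifier, the probability of any output, as a function of the label, lies in both $\mathrm{span}\{\mathbf 1,p\}$ and $\mathrm{span}\{\mathbf 1,q\}$. It is therefore constant. Fair accuracy is $1/3$, however small $\delta$ is.

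\textbf{Levelling Up:} Let $W$ output $0$ under the first label and $1$ under the third. Under the second, let it output $0,1,*$ with probabilities $\frac12-\delta,\frac12,\delta$. Reading $*$ as $0$ or as $1$ gives the two groups. The cost is at most $\delta/3$, and fair accuracy becomes $(2+\delta)/3$.

\begin{eg}
Let $K=2$, and let $U$ have posterior uniform on $\{(i-\frac12)/N:1\le i\le N\}$. In group $i$, the $i$th value is refined to $(i-1)/N$ or $i/N$ with equal probability.
\end{eg}

\textbf{Many Groups:} Using $U$ costs each group $1/(4N^3)$ in squared error. The least construct space refines all $N$ values, and gains $1/(4N^2)$ over $U$. This is the two-thirds power in Theorem~\ref{thm:info}.

\section{Discussion}

With three or more labels, a tiny difference in measurement can make levelling down destroy all predictive value. The data needed to level up vanishes with that difference, at a rate that does not depend on the number of groups or the size of the feature space. Theorems~\ref{thm:sharp} and~\ref{thm:info} identify the rate.

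There are several limitations. Our constants grow faster than exponentially in $K$, and the logarithms in Theorem~\ref{thm:info} are not determined. The exponent $\theta_K$ is a worst case, attained when some label has small positive posterior probability. Finally, an audit verifies labels without error. Finding the cost of levelling up from a prescribed set of noisy measurements is a separate problem.

\begin{thebibliography}{99}
\bibitem{hardt} M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In \emph{NeurIPS}, 2016.
\bibitem{mittelstadt} B. Mittelstadt, S. Wachter, and C. Russell. The unfairness of fair machine learning: Levelling down and strict egalitarianism by default. arXiv:2302.02404, 2023.
\bibitem{chen} I. Y. Chen, F. D. Johansson, and D. Sontag. Why is my classifier discriminatory? In \emph{NeurIPS}, 2018.
\bibitem{noriega} A. Noriega-Campero, M. A. Bakker, B. Garcia-Bulle, and A. Pentland. Active fairness in algorithmic decision making. In \emph{AIES}, 2019.
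\bibitem{garg} S. Garg, M. P. Kim, and O. Reingold. Tracking and improving information in the service of fairness. In \emph{EC}, 2019.
\bibitem{dutta} S. Dutta, D. Wei, H. Yueksel, P.-Y. Chen, S. Liu, and K. R. Varshney. Is there a trade-off between fairness and accuracy? A perspective using mismatched hypothesis testing. In \emph{ICML}, 2020.
\bibitem{friedler} S. A. Friedler, C. Scheidegger, and S. Venkatasubramanian. On the (im)possibility of fairness. arXiv:1609.07236, 2016.
\bibitem{torgersen} E. Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.
\bibitem{lattice} N. Bertschinger and J. Rauh. The Blackwell relation defines no lattice. In \emph{ISIT}, 2014.
\bibitem{blackwell} D. Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24:265--272, 1953.
\bibitem{lecam} L. Le Cam. Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.}, 35:1419--1455, 1964.
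\bibitem{broja} N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, and N. Ay. Quantifying unique information. \emph{Entropy}, 16:2161--2183, 2014.
\bibitem{kolchinsky} A. Kolchinsky. A novel approach to the partial information decomposition. \emph{Entropy}, 24:403, 2022.
\bibitem{rauh} J. Rauh, P. K. Banerjee, E. Olbrich, G. Mont\'ufar, and J. Jost. Continuity and additivity properties of information decompositions. \emph{Int. J. Approx. Reason.}, 2023.
\bibitem{oliveira} H. de Oliveira, Y. Ishii, and X. Lin. Robust merging of information. In \emph{EC}, 2021.
\bibitem{liu} W. Liu, S. H. Hassani, and R. Urbanke. The least degraded and the least upgraded channel with respect to a channel family. In \emph{ITW}, 2013.
\bibitem{ordentlich} O. Ordentlich and I. Tal. An upgrading algorithm with optimal power law. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{wang} H. Wang, L. He, R. Gao, and F. P. Calmon. Aleatoric and epistemic discrimination: Fundamental limits of fairness interventions. arXiv:2301.11781, 2023.
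\bibitem{sharma} M. Sharma, A. J. Deshpande, C. Bhattacharyya, and R. R. Shah. On optimal steering to achieve exact fairness. In \emph{NeurIPS}, 2025.
\bibitem{nichani} A. Nichani, H. Hsu, C.-F. Chen, and H. Jeong. Does privacy always harm fairness? Data-dependent trade-offs via Chernoff information neural estimation. arXiv:2601.13698, 2026.
\end{thebibliography}

\appendix

\section{Construction of the Audit and Proof of Theorem~\ref{thm:universal}}

Subtracting $\min_a\ell(a,y)$ from $\ell(\cdot,y)$ changes all Bayes risks by the same constant. When proving domination we may therefore use only \emph{normalized} tasks, for which $\rho=\rho_\ell$ vanishes at each coordinate vector $e_y$.

\subsection{Reduction to deletions}

\begin{lem}\label{lem:delete}
Let $d(M,P)\le\delta$, and let $S$ be the posterior of $M$. For each task there is a random vector $A\in[0,1]^K$, jointly distributed with the feature of $M$, such that
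\[
\E\langle A,S\rangle\le\delta\qquad\text{and}\qquad R_\ell(P)\ge\E\,\rho((1-A)\odot S).
\]
\end{lem}

\begin{proof}
Let $Q$ be the joint law of the Bayes action and $Y$ under $P$. The joint laws $Q'$ of an action and $Y$ attainable from $M$ form a compact convex set. For every loss $\ell'$ on the same actions,
\[
\min_{Q'}\langle\ell',Q'-Q\rangle\le R_{\ell'}(M)-R_{\ell'}(P)\le\delta .
\]
By the minimax theorem, some $Q'$ has $\sum(Q'-Q)_+\le\delta$. Let $a$ be the random action that realizes $Q'$. Put $A_y=(1-Q(a,y)/Q'(a,y))_+$, with $A_y=0$ if the denominator vanishes. Then $\E\langle A,S\rangle=\sum(Q'-Q)_+$, and
\[
R_\ell(P)\ge\langle\ell,\min(Q,Q')\rangle=\E\sum_y\ell(a,y)(1-A_y)S_y\ge\E\,\rho((1-A)\odot S).\qedhere
\]
\end{proof}

\subsection{Comparing gains at nearby posteriors}

For $v\in\mathbb R_+^K$, let $v^{[j]}$ retain the first $j$ coordinates and set the others to zero. Define
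\[
g_j(v)=\rho(v^{[j]})-\rho(v^{[j-1]})\ge0 .
\]
For a normalized task, $g_1=0$. If $0\le\alpha_1\le\dots\le\alpha_K\le1$, then
\begin{equation}\label{eq:prefix}
\rho((1-\alpha)\odot v)\ge\sum_j(1-\alpha_j)g_j(v).
\end{equation}
To see this, draw $\omega$ uniformly from $[0,1]$ and retain the coordinates with $\alpha_j<\omega$. The result is one of the $v^{[j]}$ and has mean $(1-\alpha)\odot v$. Jensen's inequality gives \eqref{eq:prefix}.

\begin{lem}\label{lem:compare}
Suppose $0=q_1\le q_2\le\dots\le q_j=1$ and $|v_i-v_i'|\le q_iv_i'$ for $i\le j$. Then
\[
g_j(v)\le2\sum_{i=2}^jq_i\,g_i(v').
\]
\end{lem}

\begin{proof}
Put $q_i=1$ for $i>j$. Fix $k\le j$, and write $t=v'^{[k]}$ and $E_k=\sum_{i\le k}q_ig_i(v')$. By \eqref{eq:prefix}, $\rho((1-q)\odot t)\ge\rho(t)-E_k$. By concavity,
\[
\rho((1+q)\odot t)\le2\rho(t)-\rho((1-q)\odot t)\le\rho(t)+E_k .
\]
Since $v^{[k]}$ lies coordinatewise between $(1-q)\odot t$ and $(1+q)\odot t$, monotonicity gives $|\rho(v^{[k]})-\rho(t)|\le E_k$. Taking $k=j$ and $k=j-1$ yields $g_j(v)\le g_j(v')+E_j+E_{j-1}=2E_j$.
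\end{proof}

\subsection{The audit}

Let $\lambda$ be any probability measure dominating all $M_y$, and put $V_y=\frac1K\,dM_y/d\lambda$. In this subsection, expectations are under $X\sim\lambda$, so $R_\ell(M)=\E\rho(V)$. If $\lambda$ is the marginal law of $X$, then $V=S$. Write
\[
\mu=\max_yV_y,\qquad v=V/\mu,\qquad \gamma=\frac1{K-1},
\]
ignoring points with $\mu=0$. A \emph{dyadic} number is one of $1,\frac12,\frac14,\dots$.

\begin{lem}[Audit Lemma]\label{lem:audit}
Let $\tau\in(0,1)$ and $B>0$. Let $w$ be nondecreasing on $[\tau,1]$, with $w(u)\ge u^\gamma$. There is an audit $W$ of $M$, with hit probability at most
\begin{equation}\label{eq:hit}
C_K\Big(\tau+B+B\sum_{\text{dyadic }u\ge\tau}\frac{u^\gamma}{w(u)}\Big),
\end{equation}
such that $R_\ell(W)\le\E\,\rho((1-A)\odot V)$ for every normalized task and every random $A\in[0,1]^K$ satisfying
\begin{equation}\label{eq:budget}
\E\Big[\mu\sum_{y:\,v_y\ge\tau}A_y\,w(v_y)\Big]\le B .
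\end{equation}
\end{lem}

\begin{proof}
At each $x$, index the labels by rank, breaking ties in a fixed way, so that $1=v_1\ge\dots\ge v_K$. Let $u_i$ be the dyadic number with $u_i\le v_i<2u_i$, or $0$ if $v_i=0$. Write $g_j(x)=g_j(v(x))$ in this ranking. Let $d\nu=\mu\,d\lambda$, a measure of total mass at most one.

\textbf{Cells.} For $2\le j\le K$, a \emph{level-$j$ cell} is a set of $x$ specified by:
\begin{itemize}
\item the ranking of the labels and the values $u_2\ge\dots\ge u_j\ge\tau$;
\item for each $2\le i<j$, the interval containing $v_i$ in a partition of $[u_i,2u_i)$ into at most $2/q_i$ intervals of length at most $q_iu_i$, where $q_i=(u_j/u_i)^\gamma$.
\end{itemize}
By Lemma~\ref{lem:compare}, any $x,x'$ in one level-$j$ cell satisfy
\begin{equation}\label{eq:cell}
g_j(x)\le2g_j(x')+2\sum_{2\le i<j}(u_j/u_i)^\gamma g_i(x').
\end{equation}

\textbf{Construction.} Put $w_j(u)=u^\gamma$ for $j<K$ and $w_K=w$. Give each level-$j$ cell $F$ the quota
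\[
n_F=3^KB/w_j(u_j).
\]
Let $\cX_1$ be the whole feature space and $b_1=0$. For $j=2,\dots,K$ in turn, put $F'=F\cap\cX_{j-1}$ for each level-$j$ cell, and call $F'$ \emph{heavy} if $\nu(F')>n_F$. Let $\cX_j$ be the union of the heavy sets. Define
\[
b_j=\begin{cases}n_F/\nu(F')&\text{on each heavy }F',\\ 1&\text{on }\cX_{j-1}\setminus\cX_j,\\ 0&\text{outside }\cX_{j-1},\end{cases}
\qquad \bar b_j=\max_{i\le j}b_i .
\]
In particular, $\bar b_j=1$ outside $\cX_j$. The audit draws a uniform $\omega$ and takes $T=\{j:\omega\le\bar b_j(x)\}$. It depends on neither the task nor $A$. A hit leaves zero risk, so
\begin{equation}\label{eq:auditrisk}
R_\ell(W)=R_\ell(M)-\sum_j\int\bar b_j\,g_j\,d\nu .
\end{equation}

\textbf{Hit probability.} Because the $v_j$ decrease, the hit probability satisfies
\[
\sum_j\int\bar b_jv_j\,d\nu\le K\sum_j\int b_jv_j\,d\nu .
\]
At level $j$, the points with $u_j<\tau$ contribute at most $2\tau$ to the last integral. Each cell, heavy or not, contributes at most $2u_jn_F$. For a fixed value $u_j=u$, the number of level-$j$ cells is at most
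\[
K!\prod_{i=2}^{j-1}\ \sum_{\text{dyadic }u_i}2(u_i/u)^\gamma\le C_K\,u^{-(j-2)\gamma}.
\]
The cells at level $j$ thus contribute at most $C_KB\sum_u u^{1-(j-2)\gamma}/w_j(u)$. For $j<K$ the summand is $u^{1-(j-1)\gamma}$, a positive power, and the sum is bounded by $C_K$. For $j=K$ the summand is $u^\gamma/w(u)$. This proves \eqref{eq:hit}.

\textbf{Domination.} Put $\bar A_j=\max_{i\le j}A_i$. Monotonicity and \eqref{eq:prefix} give
\[
\E\,\rho((1-A)\odot V)\ge R_\ell(M)-\sum_{j\ge2}\E[\mu\bar A_jg_j].
\]
Outside $\cX_j$ we have $\bar A_j\le1=\bar b_j$. In view of \eqref{eq:auditrisk}, it remains to prove
\begin{equation}\label{eq:goal}
\sum_{j\ge2}\E[\mu\bar A_jg_j;\cX_j]\le\Gamma,\qquad\text{where }\Gamma=\sum_{j\ge2}\int_{\cX_j}b_jg_j\,d\nu .
\end{equation}
Let $\Lambda_j=\sup_{\cX_j}g_j/w_j(u_j)$, or $0$ if $\cX_j$ is empty. By the choice of quota, the $\nu$-average of $g_j/w_j(u_j)$ on any heavy level-$j$ set is at most $\Gamma/(3^KB)$. Divide \eqref{eq:cell} by $w_j(u_j)\ge u_j^\gamma$ and average $x'$ over the heavy set containing $x$. Since $\cX_j\subseteq\cX_i$ for $i<j$, we obtain
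\[
\Lambda_j\le\frac{2\Gamma}{3^KB}+2\sum_{2\le i<j}\Lambda_i .
\]
By induction, $\sum_{i=2}^j\Lambda_i\le(3^{j-1}-1)\Gamma/(3^KB)$. Hence $\sum_j\Lambda_j\le\Gamma/B$.

On $\cX_j$ we have $v_i\ge u_j\ge\tau$ for $i\le j$, and so $\bar A_jw_j(u_j)\le\sum_{i\le j}A_iw(v_i)$. By \eqref{eq:budget}, the $j$th term in \eqref{eq:goal} is at most $\Lambda_jB$. Summing over $j$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

\begin{proof}
Let $K\ge3$, so that $\gamma<1$ and $\theta_K=1/(2-\gamma)$. Apply Lemma~\ref{lem:audit} with $V=S$ and
\[
\tau=\delta^{\theta_K},\qquad w(u)=u\,\tau^{\gamma-1},\qquad B=\delta\,\tau^{\gamma-1}=\tau .
\]
The sum in \eqref{eq:hit} is $\sum_u(\tau/u)^{1-\gamma}\le C_K$, so $d(M,W)\le C_K\tau$. If $d(M,P)\le\delta$, the vector $A$ from Lemma~\ref{lem:delete} satisfies \eqref{eq:budget}, because $\mu v=S$. Thus $R_\ell(W)\le R_\ell(P)$ for every normalized task, and $W\succeq P$ by Blackwell's theorem.

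For $K=2$ we use the classical lattice structure \cite{torgersen}. Let $\rho_t(s)=\min\{(1-t)s_1,ts_2\}$ for $t\in(0,1)$, and let $R_t$ be its Bayes risk. Every family of binary experiments has a least upper bound $W$, and $R_t(W)$ is the infimum of $R_t$ over the family. For the family $\{P:d(M,P)\le\delta\}$, this gives $R_t(M)-R_t(W)\le\delta$. Every normalized $\rho_\ell$ is a combination of the $\rho_t$ with nonnegative weights, namely the slope drops of $s\mapsto\rho_\ell(s,1-s)$. These sum to at most $2$. Hence $d(M,W)\le2\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

\subsection{A hard population}

The following lemma gives the lower bounds for both accuracy and mutual information. We use the fact that every law on the simplex with uniform mean is the posterior law of an experiment.

\begin{lem}\label{lem:hard}
Let $K\ge3$, $r=K-2$, $N\ge2$ and $0<\eta\le1/(2K)$. There are experiments $P^1,\dots,P^N\succeq M$ with
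\[
d(M,P^i)\le\eta/N,\qquad I(P^i)-I(M)\le C_K\,\eta\log(1/\eta)/N,
\]
such that every $W$ dominating all the $P^i$ satisfies
\[
d(M,W)\ge c_K\min\{\eta,N^{-1-1/r}\},\qquad I(W)-I(M)\ge\frac{c_K\min\{\eta,N^{-1-1/r}\}}{\log(2N)} .
\]
\end{lem}

\begin{proof}
The simplex on the first $K-1$ labels has dimension $r$. Choose points $p_1,\dots,p_N$ in it, within Euclidean distance $1/(4K)$ of its center and at mutual distance at least $4h$, where $h=c_KN^{-1/r}\le1/(8K)$. The open balls of radius $2h$ around them are disjoint, and all coordinates on these balls are at least $1/(2K)$.

Let $M$ have posterior $((1-\eta)p_i,\eta)$ with probability $1/(KN)$ for each $i$. Otherwise let its posterior be a vertex, with probabilities chosen to make the mean uniform. Let $P^i$ be $M$, except that on outcome $i$ it also reveals whether $Y=K$. The bounds on $d(M,P^i)$ and $I(P^i)-I(M)$ follow directly.

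Let $W$ dominate every $P^i$. Generate the feature of $M$ from that of $W$, and let $S,S'$ be the posteriors of $M,W$ respectively. Then
\[
J:=I(W)-I(M)=\E\,\mathrm D(S'\|S).
\]
For a posterior $s$, put $p(s)=(s_1,\dots,s_{K-1})/(1-s_K)$. Define
\[
f_i(p)=\sqrt{|p-p_i|^2+h^2},\qquad F_i(s)=(1-s_K)f_i(p(s)),\qquad G=\frac1N\sum_i\E[F_i(S')-F_i(S)],
\]
with $F_i(e_K)=0$. Let $\mathcal E$ be the event that $S'_K=0$ and $p(S')$ lies in one of the balls.

For each $L>0$, the function $\max\{F_i(s),2h-Ls_K\}$ is convex. Its expectation under $W$ is therefore at least its expectation under $P^i$. As $L\to\infty$, it decreases to $F_i(s)+\mathbf 1\{s_K=0\}(2h-F_i(s))_+$. The added term is at most $h$, equals $h$ at $(p_i,0)$, and vanishes outside the $i$th ball. Also, $F_i$ has the same expectation under $P^i$ as under $M$. Averaging the resulting inequalities over $i$ gives
\[
G+\frac hN\Pr(\mathcal E)\ge\frac{(1-\eta)h}{KN}\ge\frac h{2KN}.
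\]
One of the following two cases must hold.

\textbf{Case 1: $\Pr(\mathcal E)\ge1/(4K)$.} Put
\[
\psi(s)=\min\{1-s_K,\ 2K\min_{y<K}s_y\},\qquad \rho(s)=\min\{s_K,\eta\psi(s)\}.
\]
Since $2K\eta\le1$, $\rho$ comes from a task. We have $\rho(S)=\eta\psi(S)$ always, while $\rho(S')=0$ and $\psi(S')=1$ on $\mathcal E$. By concavity of $\psi$,
\[
\E\rho(S')\le\eta\,\E\psi(S')-\eta\Pr(\mathcal E)\le\E\rho(S)-\eta\Pr(\mathcal E).
\]
So $d(M,W)\ge\eta/(4K)$. On $\mathcal E$, the posterior $S'$ has at least two positive coordinates, so $S$ is not a vertex and $S_K=\eta$. There $\mathrm D(S'\|S)\ge-\log(1-\eta)\ge\eta$, and hence $J\ge\eta/(4K)$.

\textbf{Case 2: $G\ge h/(4KN)$.} The function $\bar f=\frac1N\sum_if_i$ is convex, $1$-Lipschitz, and lies between $0$ and $2$. It is thus a supremum of linear functions of $p$ with coefficients in $[-4,4]$. Consequently $\frac12-\frac18(1-s_K)\bar f(p(s))$ is a uniform limit of functions $\rho_\ell$, and $G\le8\,d(M,W)$.

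Next, $\|\nabla^2f_i\|\le1/f_i$. For $t\in[h,2]$, at most $C_K(t/h)^r\le C_KNt$ of the $p_i$ lie within distance $t$ of a given point. Summing over dyadic scales gives $\|\nabla^2\bar f\|\le C_K\log(2N)$. Conditionally on $Y\ne K$, the pair $p(S),p(S')$ is a martingale. Taylor's formula, Pinsker's inequality and the chain rule give
\begin{equation}\label{eq:smooth}
G\le C_K\log(2N)\,\E\big[\mathrm D(p(S')\|p(S));\,Y\ne K\big]\le C_K\log(2N)\,J .
\end{equation}
As $h/N=c_KN^{-1-1/r}$, both claims hold in this case too.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For the upper bound, take any one group as $M$. Theorem~\ref{thm:universal} and the triangle inequality give $\Up(\cP)\le\delta+C_K\delta^{\theta_K}$.

If $m$ is finite, use Le Cam's criterion to simulate each $P^z$ from $M$ with average total variation error at most $2\delta$. Given $Y$, couple each simulated feature maximally to a feature with the correct law. The tuple of correct features is a construct space $W$. It differs from the simulated tuple with probability at most $2m\delta$. Hence $\Up(\cP)\le(2m+1)\delta$.

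For the lower bound, first take an uninformative group and a group whose label is revealed with probability $\delta$. This population has disparity at most $\delta$ and cost at least $\delta/2$, which settles $K=2$.

For $K\ge3$, let $N=\min\{m,\lfloor\delta^{-r/(2r+1)}\rfloor\}$. Then $N\delta\ge\frac12\min\{m\delta,\delta^{\theta_K}\}$. If $N$ is below a sufficiently large constant $C_K$, the two-group example suffices. Otherwise put $\eta=N\delta$, so that $\eta\le N^{-1-1/r}\le1/(2K)$. The population in Lemma~\ref{lem:hard} has disparity at most $\delta$, and each of its construct spaces satisfies
\[
d(P^1,W)\ge d(M,W)-\delta\ge(c_KN-1)\delta\ge\tfrac12c_KN\delta .\qedhere
\]
\end{proof}

\section{Appendix to Section~\ref{sec:info}}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
\textbf{The additional bit.} Choose a fair representation $U$ that loses at most $2\varepsilon$ in every group. Let $X$ be its feature and $S$ its posterior. Put $\tau=\varepsilon^\vartheta$. Call $y$ \emph{large} if $S_y\ge\tau$. Set $\zeta_y=\sqrt{\tau/S_y}/(4K)$ for large $y$, and $\zeta_y=0$ otherwise.

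Draw a uniform label $L$, and then a sign $\sigma$ with conditional mean $2K\zeta_L\mathbf 1\{Y=L\}$. Let $M$ be the experiment with feature $(X,L,\sigma)$. Comparing $\sigma$ with a fair sign gives
\[
I(M)-I(U)\le\E[(2K\zeta_L)^2\mathbf 1\{Y=L\}]\le\tau .
\]
Let $\lambda$ be the law under which $X$ has its marginal distribution and $(L,\sigma)$ is uniform and independent of $X$. In the notation of Lemma~\ref{lem:audit},
\[
V=S\odot(1+2K\zeta_L\sigma e_L),\qquad \tfrac1{2K}\le\mu\le\tfrac32,\qquad v_y\le3KS_y .
\]

\textbf{Reduction to deletions.} Fix a group, and let $S'$ be its posterior. Then $\E[S'\mid X]=S$ and $\E\,\mathrm D(S'\|S)\le2\varepsilon$. For large $y$, put $\xi_y=S'_y/S_y-1$ and let $\bar\xi_y$ be $\xi_y$ clipped to $[-\zeta_y,\zeta_y]$. Define
\[
t_y=|\xi_y-\bar\xi_y|,\qquad \xi^\circ_y=\bar\xi_y-\E[\bar\xi_y\mid X],\qquad A_y=\min\{1,\ 2t_y+2\E[t_y\mid X]\}.
\]
For the other $y$, put $t_y=\xi_y^\circ=0$ and $A_y=1$. For large $y$ we have $|\xi_y^\circ|\le2\zeta_y\le\frac12$ and $|\xi_y-\xi_y^\circ|\le t_y+\E[t_y\mid X]$. It follows that, coordinatewise,
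\[
S'\ge(1-A)\odot S\odot(1+\xi^\circ).
\]
Given $(X,S')$, draw $L$ uniformly and draw $\sigma$ with mean $\xi_L^\circ/(2\zeta_L)$, read as $0$ if $\zeta_L=0$. Since $\E[\xi^\circ\mid X]=0$, the triple $(X,L,\sigma)$ has law $\lambda$. Moreover, $\E[V\mid X,S']=S\odot(1+\xi^\circ)$. Monotonicity and Jensen's inequality give, for every task,
\begin{equation}\label{eq:infodelete}
R_\ell(P^z)\ge\E\,\rho((1-A)\odot V).
\end{equation}

We have $\mathrm D(S'\|S)=\sum_yS_y\phi(S'_y/S_y-1)$, where
\[
\phi(\xi)=(1+\xi)\log(1+\xi)-\xi\ge\frac{\xi^2}{2+2|\xi|/3}.
\]
Hence $\phi(\xi_y)\ge\zeta_yt_y/3$ for large $y$, and $\E\sum_y\sqrt{S_y}\,t_y\le24K\varepsilon/\sqrt\tau$. Put $\tau'=3K\tau$. Only large labels can have $v_y\ge\tau'$, so
\[
\E\Big[\mu\sum_{y:\,v_y\ge\tau'}A_y\sqrt{v_y}\Big]\le C_K\,\varepsilon/\sqrt\tau .
\]

\textbf{Upper bound.} Apply Lemma~\ref{lem:audit} to $M$ with threshold $\tau'$. For $K\ge3$, take $w(u)=\sqrt u\,(\tau')^{\gamma-1/2}$ and $B=C_K\varepsilon\tau^{\gamma-1}$. For $K=2$, take $w(u)=\sqrt u$ and $B=C_K\varepsilon/\sqrt\tau$. In both cases $w(u)\ge u^\gamma$ on $[\tau',1]$, condition \eqref{eq:budget} holds, and $B=C_K\tau$.

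By \eqref{eq:infodelete}, the resulting audit $W$ dominates every group. Its hit probability $\pi$ is at most $C_K\tau\log(1/\tau)$. The information it adds to $M$ is at most the entropy of its answer, which is at most $\pi\log(eK/\pi)$. Thus $I(W)-I(U)\le C_K\tau\log^2(1/\tau)$.

\textbf{Lower bound.} For $K\ge3$, use Lemma~\ref{lem:hard} with $\eta=N^{-1-1/r}$. There $M$ is a fair representation, so $\Down_I\le C_KN^{-2-1/r}\log N$. Take the least $N\ge2K$ that makes this bound at most $\varepsilon$. Then $\eta\ge c_K(\varepsilon/\log(1/\varepsilon))^{\theta_K}$, and $\Up_I\ge c_K\eta/\log(2N)-\varepsilon$, which gives the claim.

For $K=2$, take the points $p_i$, the spacing $h=c/N$ and the functions $f_i$ from the case $r=1$ of that proof. Let $M$ have posterior $p_i$ with probability $1/(2N)$ for each $i$, and a vertex otherwise. Let $P^i$ split $p_i$ equally between the two points at distance $h$ from it. Then $I(P^i)-I(M)=O(N^{-3})$.

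For any construct space, with posterior $S'$, convexity gives $\E f_i(S')-\E f_i(S)\ge(\sqrt2-1)h/(2N)$ for each $i$. Average over $i$ and argue as in \eqref{eq:smooth}, without conditioning. This yields $I(W)-I(M)\ge c\,N^{-2}/\log(2N)$. Taking $N$ to be a sufficiently large multiple of $\varepsilon^{-1/3}$ completes the proof.
\end{proof}

\section{Appendix to Section~\ref{sec:chernoff}}

\begin{proof}[Proof of Theorem~\ref{thm:chernoff}]
Put $\omega_{yy'}=\frac12\exp(-2\sup_z\mathrm C(P_y^z,P_{y'}^z))$. By Cauchy--Schwarz, every group satisfies
\[
\int\min(P_y^z,P_{y'}^z)\ge\frac12\Big(\int\sqrt{P_y^zP_{y'}^z}\Big)^2\ge\omega_{yy'} .
\]
Given $Y=y$, let $W$ output the set $\{y,y'\}$ with probability $\omega_{yy'}/(K-1)$ for each $y'\ne y$, and $\{y\}$ otherwise. To generate group $z$, map $\{y,y'\}$ to a sample from the normalized measure $\min(P^z_y,P^z_{y'})$. Each pair uses at most $P_y^z/(K-1)$, so $\{y\}$ can be mapped to the remainder. Thus $W$ is a construct space, and $\mathrm C(W_y,W_{y'})=-\log(\omega_{yy'}/(K-1))$.

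For the lower bound, index the groups by $z\in\mathbb R$ and put $s=c+\sqrt{c^2+z^2}$. Group $z$ observes the label with error probability $e^{-(s+z)}$ under $Y=1$ and $e^{-(s-z)}$ under $Y=2$. Both are at most $e^{-c}<\frac12$. Since $(s+z)(s-z)=2cs$, we have $\min\{u(s+z),(1-u)(s-z)\}\le c$ for all $u\in(0,1)$. Hence $\sum(P_1^z)^{1-u}(P_2^z)^u\ge e^{-c}/2$ for all $u$, and each group has separability at most $c+\log2$.

A construct space can reproduce each group's pair of errors, so
\[
\int\min(e^zW_1,e^{-z}W_2)\le e^ze^{-(s+z)}+e^{-z}e^{-(s-z)}=2e^{-s}.
\]
Integrate over $z$, using $\int_{\mathbb R}\min(e^za,e^{-z}b)\,dz=2\sqrt{ab}$. This gives
\[
e^{-\mathrm C(W_1,W_2)}\le\int\sqrt{W_1W_2}\le e^{-c}\int_{\mathbb R}e^{-\max\{c,|z|\}}\,dz=(2c+2)e^{-2c}.\qedhere
\]
\end{proof}

\end{document}
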